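\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\newcommand{\HS}{H_{\mathcal S}}
\newcommand{\enc}{\textsc{Encode}}

\begin{document}

\title{Compression to the Structural Entropy\\ under Every Permutation Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many kinds of data matter only up to a symmetry, such as a renaming of the vertices of a graph. Choi and Szpankowski compressed unlabeled Erd\H{o}s--R\'enyi graphs to within a linear error of their structural entropy. Han, Guo, Zhou, Han, Bai and Zhang did the same for Stochastic Block Models, where only the renamings that respect a partition are allowed.

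In this paper we allow an arbitrary permutation group $G$ on the $N$ positions of a string. For every $G$-invariant memoryless source $\mu$ in which no letter has probability above $1-\varepsilon$, we construct a prefix code that represents each individual orbit $S$ by $-\log\mu(S)+O(\varepsilon^{-1}\log^2N)$ bits. The encoder and decoder share a random table that is chosen once. They run in polynomial time apart from computing canonical forms, which no code for orbits can avoid. Hence the time is quasipolynomial for every group and polynomial for solvable groups. The proof rests on an inequality that bounds the index of a transitive normal subgroup in terms of structural min-entropy.
\end{abstract}

\section{Introduction}

By Shannon's source coding theorem~\cite{Shannon}, an outcome of probability $p$ should be represented by about $\log(1/p)$ bits, and no prefix code does better on average. All logarithms in this paper are to base 2. For a string of independent letters, arithmetic coding reaches this length efficiently.

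Often the receiver does not need the string itself. The vertices of a network may be renamed, the rows and columns of a table reordered, and the variables of a Boolean function changed linearly, all without affecting the meaning. In each case a permutation group acts on the positions, and only the orbit of the string, its \emph{structure}, has to be sent. The limit of compression is then the entropy of the orbit. An orbit has no first letter, however, so arithmetic coding no longer applies.

This leads to the following question. \emph{Can a single structure be compressed efficiently to its entropy, whatever the group of symmetries is?}

\subsection{Compression of structures}

So far the question has been answered one family of groups at a time. Tur\'an~\cite{Turan} asked for an efficient code for unlabeled graphs on $n$ vertices, and Naor~\cite{Naor} found one that is optimal up to $O(n)$ bits. Choi and Szpankowski~\cite{CS} computed the structural entropy of the Erd\H{o}s--R\'enyi graph, and their algorithm \textsc{Szip} attains it up to $O(n)$. Other graph models were studied in~\cite{KLPS,LMS}, and multisets in~\cite{Severo,Stein}.

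Han, Guo, Zhou, Han, Bai and Zhang~\cite{Han} changed the group. In a Stochastic Block Model (SBM) they discard the labels inside each block and keep the partition. They proposed this as a step towards semantic compression, in which the application decides what is redundant. We take the application to specify an arbitrary permutation group, by a list of generators. For invariant memoryless sources on $N$ positions whose letter probabilities are at most $1-\varepsilon$, and with randomness shared by the encoder and decoder, we prove the following.
\begin{itemize}
\item Every structure can be compressed to within $O(\varepsilon^{-1}\log^2N)$ bits of its information content, in polynomial time given canonical forms, and hence in quasipolynomial time.
\item If $1/\varepsilon$ is at most polylogarithmic in $N$, then expected length $\HS+2\log(\HS+2)+O(1)$ is attainable in expected quasipolynomial time, where $\HS$ is the structural entropy.
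\item In polynomial time, for every group, the redundancy can be made $o(N)+O(\varepsilon^{-1}\log^2N)$.
\end{itemize}
No asymmetry is assumed. The bounds also hold when typical strings have very large automorphism groups and no formula for $\HS$ is available.

\subsection{Related works}

The closest work is the shuffle coding of Kunze, Severo, Zani, van de Meent and Townsend~\cite{Kunze1}. It uses bits-back coding~\cite{FH} on a stack~\cite{Duda}: bits that have already been encoded select a labeling, and the decoder later recovers them. This is optimal over a long sequence of structures. For a single structure there are no earlier bits, and supplying them cancels the saving. To reduce this initial cost, elements of a multiset~\cite{Severo} or vertices of a graph~\cite{Kunze2} can be removed one at a time. Our stack operations, and our treatment of multisets, are adapted from these papers, which concern relabeling by a full symmetric group. Our contribution is an order of operations, for every permutation group, that provably needs few initial bits on every input.

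Dubois, Bloem-Reddy, Ullrich and Maddison~\cite{Dubois} showed that the entropy of the orbit is the rate needed for all invariant prediction tasks. A source that is easy to sample need not be easy to compress, under standard cryptographic assumptions; see~\cite{TVZ}. On the group-theoretic side, we use the recursion of Luks~\cite{Luks82} and two theorems of Babai~\cite{Babai16,Babai19}. Our entropy inequality is related in spirit to the work of Babai and Pyber~\cite{BP} on groups with few orbits on subsets. Its proof uses coprime subgroups acting on induced modules, a device familiar from the study of generators of transitive groups~\cite{Tracey}.

\section{Preliminaries}

\subsection{Structural entropy under a permutation group}

Let $N\ge2$, and let $\Sigma$ be an alphabet with at most $N$ letters. A group $G\le\Sym(N)$ acts on $\Sigma^N$ by permuting positions. A \emph{memoryless source} is a product distribution $\mu=\prod_i\mu_i$ on $\Sigma^N$. It is \emph{invariant} if $\mu_{g(i)}=\mu_i$ for all $g\in G$, and \emph{$\varepsilon$-spread} if $\mu_i(\sigma)\le1-\varepsilon$ for all $i$ and $\sigma$. The probabilities are rational numbers with $N^{O(1)}$ digits, and we only consider strings of positive probability.

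\begin{defn}[Structural Entropy]
A \emph{structure} is an orbit $S=Gx$. Its \emph{information content} is $I(S)=I_G(x)=-\log\mu(S)$. The \emph{structural entropy} is $\HS=\sum_S\mu(S)I(S)$.
\end{defn}

Every prefix code from which the structure can be recovered has expected length at least $\HS$. Suppose that the positions are the pairs of vertices from $V_1\cup\dots\cup V_r$ and that $G=\prod_i\Sym(V_i)$. Then the invariant binary memoryless sources are the SBMs, and $\HS$ is the partitioned structural entropy of~\cite{Han}. The case $r=1$ is that of~\cite{CS}.

\begin{theorem}[\cite{CS,Han}]\label{thm:old}
Consider an SBM on $n$ vertices with a fixed number of blocks of linear size, and with edge probability $p$ inside blocks and $q$ between blocks, where $p,q,1-p\gg n^{-1}\ln n$. There is a polynomial-time code of expected length at most $\HS+O(n)$.
\end{theorem}

\begin{defn}[Canonical Form]
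A \emph{canonical form} assigns to a permutation group $G$ and a string $x$ a member of $Gx$ that depends only on $G$ and $Gx$.
\end{defn}

\begin{theorem}[Babai~\cite{Babai19}; Babai and Luks~\cite{BL}]\label{thm:cf}
A canonical form for strings of length $N$ can be computed in time $\exp((\log N)^{O(1)})$, and in polynomial time for solvable groups.
\end{theorem}

Given canonical forms, one finds the stabilizer of $x$, and an element taking $x$ to its canonical form, by descending a chain of point stabilizers. We freely use the standard polynomial-time algorithms for permutation groups~\cite{Luks93}. Every group is represented by the lexicographically least coset representatives in its point stabilizer chain. Thus a choice made by an algorithm depends only on the group and not on the generators supplied.

\subsection{Arbitrary groups -- Our result}

\begin{theorem}\label{thm:main}
Let $G\le\Sym(N)$, and let $\mu$ be an invariant $\varepsilon$-spread memoryless source. There are an encoder and a decoder, which receive $G$, $\mu$, $\varepsilon$ and a shared random table of size $N^{O(1)}$, with the following properties.
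\begin{enumerate}
\item[(i)] For every table, the codeword of $x$ depends only on $S=Gx$, the codewords form a prefix code, and the decoder returns a member of $S$.
\item[(ii)] With probability at least $1-2^{-N}$ over the table, all structures $S$ simultaneously have codewords of length at most
\[
I(S)+O(\varepsilon^{-1}\log^2N).
\]
The expected length is then at most $\HS+O(\varepsilon^{-1}\log^2N)$.
\item[(iii)] Both algorithms run in time $N^{O(1)}$ with an oracle for canonical forms. Without an oracle they run in time $\exp((\log N)^{O(1)})$, and in polynomial time if $G$ is solvable.
\end{enumerate}
\end{theorem}

The implied constants do not depend on $G$, $\mu$ or $\varepsilon$. For any code satisfying (i), encoding followed by decoding is a canonical form. So, given the table, compressing structures to this length is polynomial-time equivalent to computing canonical forms.

\begin{corollary}
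Consider an SBM on $n$ vertices, with any number of blocks of any sizes, whose edge probabilities lie in $[\varepsilon,1-\varepsilon]$. With a shared random table, its partitioned structure can be compressed in quasipolynomial time to expected length $\HS+O(\varepsilon^{-1}\log^2n)$.
\end{corollary}

This is slower than Theorem~\ref{thm:old}, but the error is $O(\log^2n)$ for constant probabilities and $o(n)$ whenever $\varepsilon\gg n^{-1}\log^2n$.

The group-theoretic core of the proof is the following inequality. Fix $0<\eta\le1/2$. For a permutation group $A$ on a set $B$, let $h(A)$ be the least information content of an $A$-orbit in $\{0,1\}^B$, when the bits are independent and equal to $1$ with probability $\eta$. This is the min-entropy of the structure.

\begin{theorem}\label{thm:index}
There is an absolute constant $C$ such that, for every finite permutation group $A$ and every transitive normal subgroup $L$ of $A$,
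\[
\log|A:L|\le C\,\eta^{-1}\log(1/\eta)\,h(A).
\]
\end{theorem}

Taking $\eta=1/2$ shows that $|A:L|$ is polynomially bounded in the number of orbits of $A$ on subsets of $B$. Transitivity is needed, as $A=\Sym(B)$ and $L=1$ show.

\section{Proof of Theorem~\ref{thm:index}}

We need two known results, the first of which depends on the classification of finite simple groups. The groups $\Alt(m)$ and $\Sym(m)$, in their natural action, are called \emph{giants}. A \emph{Cameron group} is a primitive group $P$ with $\Alt(a)^r\le P\le\Sym(a)\wr\Sym(r)$ that acts on the $\binom as^r$ subsets of $[r]\times[a]$ having $s$ elements in each row, where $1\le s\le a/2$.

\begin{lemma}[Mar\'oti~\cite{Maroti}]\label{lem:maroti}
Let $P$ be primitive of degree $m$. If $P$ is not a giant, then $|P|<50m^{\sqrt m}$. If $P$ is neither a Cameron group nor one of four Mathieu groups, then $|P|<m^{1+\log m}$.
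\end{lemma}

\begin{lemma}[{see~\cite[Theorem 5.2A]{DM}}]\label{lem:support}
Let $n\ge2$ and $a\ge10\log n$. For every subgroup $Y$ of index at most $n$ in $\Alt(a)$, there is a unique set $F\subseteq[a]$ with $|F|\le\log n$ such that $Y$ preserves $F$ and contains $\Alt([a]\setminus F)$.
\end{lemma}

We call $F$ the \emph{anchor} of $Y$.

Let $\lambda(A,L)$ be the sum of $\log|X/Y|$ over those factors $X/Y$ of a chief series of $A$ that $L$ centralizes. By the Jordan--H\"older theorem it does not depend on the series. All factors above $L$ are counted, so $\log|A:L|\le\lambda(A,L)$. We bound $\lambda$ by induction on the degree $b$ of $A$.

Let $b\ge2$, and let $J$ be maximal among the intransitive normal subgroups of $A$ contained in $L$. Its orbits form a system of $m\ge2$ blocks of size $b'=b/m$. Let $K$ be the kernel of the action on blocks, let $P=A/K$, and let $\bar L$ be the image of $L$ in $P$. Choose a minimal normal subgroup $T$ of $P$ inside $\bar L$. By the maximality of $J$, we have $K\cap L=J$ and $T$ is transitive.

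Let $A'$ be the group induced on the first block by its stabilizer, and let $L'$ be the group induced there by $J$. Then $L'$ is transitive and normal in $A'$. Identifying the blocks by elements of $A$, we have $A\le A'\wr P$, and $J$ induces $L'$ on every block. Write $\lambda,h$ for $\lambda(A,L),h(A)$, and $\lambda',h'$ for $\lambda(A',L'),h(A')$.

\begin{lemma}\label{lem:top}
If $P$ is not a giant, then $\log|P|=O(\sqrt m\log m)$. Moreover, either $\log|P|=O(\log^2m)$, or
\begin{equation}\label{eq:cameron}
T\cong\Alt(a)^r,\qquad a\ge10\log m,\qquad\log|P|=O(a\log m),\qquad\log|P:T|=O(\log m).
\end{equation}
\end{lemma}

\begin{proof}
Let $P_0$ be a primitive action of $P$ on a system of $m_0\ge2$ blocks. Its kernel meets $T$ trivially, so it centralizes a transitive group and has order at most $m$. Thus $|P|\le m|P_0|$, and $T$ maps isomorphically to a minimal normal subgroup of $P_0$.

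The first claim follows from Lemma~\ref{lem:maroti} or from $|P_0|\le m_0!$, unless $P_0$ is a giant with $m_0>2\sqrt m+6$. In that case $T\cong\Alt(m_0)$, and a point stabilizer of $T$ has index $m/m_0<m_0-1$ in $\Alt(m_0-1)$. This forces $m=m_0$, so $P$ is a giant.

For the second claim we may assume that $P_0$ is a Cameron group. Then $a^r\le m$, so $\log|P_0|\le(a+\log m)\log m$. This is $O(\log^2m)$ if $a<10\log m$. Otherwise $T\cong\Alt(a)^r$ and $r<a$, so $|P:T|\le m2^rr!\le m^3$.
\end{proof}

\begin{lemma}\label{lem:chief}
Suppose that for every prime $p$ the group $\bar L$ has a subgroup of order prime to $p$ with at most $\omega$ orbits on the blocks. Then $\lambda\le\omega\lambda'+\lambda(P,\bar L)$.
\end{lemma}

\begin{proof}
The chief factors above $K$ contribute $\lambda(P,\bar L)$. Take a chief series $(U_i)$ of $A'$, and put $K_i=K\cap U_i^m$ and $V=U_i/U_{i+1}$. The group $E=K_i/K_{i+1}$ embeds in $V^m$, compatibly with the action of $A$. It suffices to show that $E$ contributes at most $\omega\log|V|$ to $\lambda$ if $L'$ centralizes $V$, and nothing otherwise.

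Let $V$ be an elementary abelian $p$-group. If $L'$ does not centralize $V$, then by Clifford's theorem $V$ has no trivial $L'$-composition factor. Hence $V^m$ has no trivial $J$-composition factor, and $E$ contributes nothing. If $L'$ centralizes $V$, then $\bar L\cong L/J$ acts on $V^m$, permuting the summands. Let $Q\le\bar L$ be the subgroup given for $p$. By Maschke's theorem, the factors centralized by $L$ have total dimension at most that of the fixed space of $Q$, which is at most $\omega\dim V$.

Now let $V$ be nonabelian. If $E\ne1$, then $E$ projects onto each coordinate, so it is a direct product of nonabelian simple groups. The chief factors of $A$ in $E$ are therefore direct factors of $E$. Let $Z$ be the product of those that $L$ centralizes. Since $L$ is transitive on the blocks, projection to the first coordinate is injective on $Z$, and so $|Z|\le|V|$. If $Z\ne1$, its projection is $A'$-invariant and hence equals $V$. Then $L'$ centralizes $V$.
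\end{proof}

The trivial subgroup always gives
\begin{equation}\label{eq:l1}
\lambda\le m\lambda'+\log|P|.
\end{equation}
Suppose that $T\cong\Alt(a)^r$ with $a\ge5$. One of the two largest odd numbers not exceeding $a$ is prime to $p$. Let $Q$ be generated by a cycle of that length in the first factor of $T$. The cycle misses at most three letters. Consequently,
\begin{equation}\label{eq:l2}
\lambda\le4\lambda'+1\qquad\text{if $P$ is a giant and $m\ge5$.}
\end{equation}
By Lemma~\ref{lem:top}, there is an absolute constant $C_1\ge1$ with $\log|P|\le C_1(m-1)$ unless $P$ is a giant with $m\ge16$. Induction using \eqref{eq:l1} and \eqref{eq:l2} gives
\begin{equation}\label{eq:l3}
\lambda\le C_1(b-1).
\end{equation}

In case \eqref{eq:cameron} we can say more. The first factor of $T$ is normal in the transitive group $T$, so it fixes no block. The stabilizer of a block in this factor thus has a nonempty anchor of size at most $\log m$. For all but a $3/a$ fraction of the blocks the anchor meets the cycle, and then the stabilizer of the block in $Q$ has order at most $\log m$. So we may take $\omega=O(m\log m/a)$. With \eqref{eq:l3} for $\lambda'$, this gives
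\begin{equation}\label{eq:l4}
\lambda=O\Big(\frac{b\log m}{a}+\log m\Big).
\end{equation}

We also need lower bounds on $h$. First,
\begin{equation}\label{eq:h}
h\ge mh'-\log|P|,\qquad\text{and}\qquad h\ge jh'-\log j!\quad(1\le j\le m).
\end{equation}
The first bound holds because an $A$-orbit lies in a union of $|P|$ products of $A'$-orbits. For the second, note that an $A$-orbit determines the multiset of the $A'$-orbits of the blocks, and condition on all but $j$ blocks.

Next, the number of ones is constant on an orbit. Fourier inversion for the binomial distribution gives
\[
2^{-h}\le\int_0^1\exp\big(-\tfrac12\eta b(1-\cos2\pi\theta)\big)\,d\theta .
\]
Fix a constant $h_0$ that is large in terms of $C_1$. Then there are absolute constants $C_0,c>0$ such that, for any group of degree $b$,
\begin{equation}\label{eq:weight}
h\ge h_0\ \text{ if }\eta b\ge C_0,\qquad h\ge c\eta b\ \text{ if }\eta b<C_0.
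\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Put $\beta=\eta^{-1}\log(1/\eta)$. If $\eta b<C_0$, then $\lambda=O(h/\eta)$ by \eqref{eq:l3} and \eqref{eq:weight}. For $\eta b\ge C_0$ we prove that
\[
\lambda\le C\beta\,\psi(h),\qquad\text{where }\psi(h)=h-\sqrt h\ge h/2 .
\]

\emph{Suppose first that $\eta b'\ge C_0$.} Then $h'\ge h_0$, and $\lambda'\le C\beta\psi(h')$ by induction. If $P$ is a giant with $m\ge16$, then \eqref{eq:h} with $j=16$ gives $h\ge10h'$. So \eqref{eq:l2} gives $\lambda\le5C\beta h'\le C\beta\psi(h)$. Otherwise $\log|P|\le C_1m$. Since $m\ge2$ and $h'\ge h_0$,
\[
\psi(h)\ge mh'-C_1m-\sqrt{mh'}\ge m\psi(h')+C_1m,
\]
and the claim follows from \eqref{eq:l1}.

\emph{Suppose now that $\eta b'<C_0\le\eta b$.} We show directly that $\lambda=O(\beta h)$, with a constant independent of $C$. If $m$ is bounded or $P$ is a giant, then \eqref{eq:l2} and \eqref{eq:l3} give $\lambda=O(1/\eta)$. So let $m$ be large and let $P$ not be a giant.

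By \eqref{eq:l3} we are done whenever $h=\Omega(\eta b)$. By \eqref{eq:h} and \eqref{eq:weight} we have $h\ge c\eta b-\log|P|$. We may therefore assume that $c\eta b\le2\log|P|=O(\sqrt m\log m)$. Then $\eta b'\le m^{-1/3}$, and in particular $\log m\le3\log(1/\eta)$.

Put $a_*=a$ in case \eqref{eq:cameron}, and $a_*=\log m$ otherwise. By Lemma~\ref{lem:top}, \eqref{eq:l3} and \eqref{eq:l4}, there is an absolute constant $C_2$ with
\[
|P|\le m^{C_2a_*},\qquad\lambda=O\Big(\frac{b\log m}{a_*}+\log m\Big).
\]
If $\eta b\le12C_2a_*$, then $\lambda=O(\eta^{-1}\log m)=O(\beta)$, as required. Otherwise, let $z$ be the number of blocks containing a one, which is constant on an orbit. The blocks contain a one independently, each with probability between $0.9\eta b'$ and $\eta b'$. An orbit with $z<\eta b/2$ has probability $2^{-\Omega(\eta b)}$ by Chernoff's bound. An orbit with $z\ge\eta b/2$ has probability at most
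\[
|P|(\eta b')^z\le m^{C_2a_*-\eta b/6}\le m^{-\eta b/12}.
\]
Hence $h=\Omega(\eta b)$, which completes the proof.
\end{proof}

\section{The Compression Algorithm}

The encoder moves information from the structure to a stack. When the group is transitive, it first has to break some symmetry, and it pays for this with bits taken from the stack. No information is lost in these exchanges. The redundancy is essentially the number of bits with which the stack must start in order never to run out. The difficulty is that breaking all the symmetry at once may take $\Theta(N\log N)$ bits.

We assume that $N$ is large, since for bounded $N$ it suffices to encode the canonical form by arithmetic coding. Put
\[
\ell=\log N,\qquad\tau=\min\{N,\lceil10\ell/\varepsilon\rceil\}.
\]

\subsection{Groups that act as giants on blocks}

\begin{lemma}[{Babai~\cite[Theorem 1.3.1]{Babai16}}]\label{lem:babai}
Let $G$ have degree $n$, and let $\varphi\colon G\to\Sym(k)$ be a homomorphism whose image contains $\Alt(k)$, where $k>\max\{8,2+\log n\}$. Let $D$ be the set of points $w$ with $\varphi(G_w)\ge\Alt(k)$. Then the image of the pointwise stabilizer of $D$ contains $\Alt(k)$.
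\end{lemma}

\begin{lemma}\label{lem:giant}
Let $G$ be transitive of degree $n$ and act as a giant on $m\ge2\log n+20$ blocks. Suppose that the stabilizer of each point induces at least the alternating group on the blocks not containing it. Let $A$ be the group induced on a block $B$ by its stabilizer. In polynomial time one can identify the domain with $B\times[m]$, so that $G\le A\wr\Sym(m)$, and find a normal subgroup $L$ of $A$ such that:
\begin{enumerate}
\item[(i)] for every $(a_1,\dots,a_m)\pi\in G$, all $a_i$ lie in the same coset of $L$;
\item[(ii)] the group $G_0=G\cap(L\wr\Sym(m))$ is normal of index $|A:L|$ in $G$, and contains the commutator subgroup of $L\wr\Sym(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the blocks be $B=B_1,\dots,B_m$, and divide $\{2,\dots,m\}$ into nearly equal parts $X$ and $Y$. Apply Lemma~\ref{lem:babai} to the stabilizer of $X\cup\{1\}$, acting on this set. For each $i\in X$ we obtain $g_i\in G$ that maps $B_1$ to $B_i$ and fixes all points outside the blocks of $X\cup\{1\}$. Do the same for $Y$, and identify $B_i$ with $B$ by $g_i$.

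For $i\in X$ and $j\in Y$, the points moved by both $g_i$ and $g_j$ are exactly those of $B$. Hence $g_ig_jg_i^{-1}=tg_jt$ for $t=\prod_{w\in B}(w\ \,g_iw)$, and
\[
g_ig_jg_i^{-1}g_j^{-1}=\prod_{w\in B}(w\ \,g_iw)(g_jw\ \,g_iw).
\]
This element acts on $B\times[m]$ by a 3-cycle on $\{1,i,j\}$ in the second coordinate alone. These 3-cycles generate $\Alt(m)$. So $G$ contains $\Alt(m)$ acting on the second coordinate alone.

Let $L$ be the group of first components of the elements $(a_1,a_2,a_3,1,\dots,1)\in G$. Conjugating by $\Alt(m)$, we see that if an element of $G$ fixes all blocks and acts nontrivially on at most three, then its components lie in $L$.

Let $g=(a_1,\dots,a_m)\pi\in G$. After right multiplication by an element of $\Alt(m)$, which leaves the $a_i$ unchanged, we may assume that $\pi$ fixes any three given indices. Taking the indices $1,2,3$ shows that $L$ is normal in $A$. Taking indices $i,j,k$, and the 3-cycle $\sigma$ on them with $\sigma(j)=i$, we find that $g\sigma g^{-1}\sigma^{-1}$ acts inside these three blocks and has $i$th component $a_ia_j^{-1}$. This proves (i). Thus $g\mapsto a_1L$ is a homomorphism onto $A/L$ with kernel $G_0$.

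Finally, the commutator of $(a_1,a_2,a_3,1,\dots,1)$ with $(1\,4)(5\,6)$ is $(a_1,1,1,a_1^{-1},1,\dots,1)$. These elements, together with $\Alt(m)$, generate the commutator subgroup of $L\wr\Sym(m)$.
\end{proof}

\subsection{Operations on the stack}

The stack is a positive integer $M$. The encoder also holds a \emph{current structure}, which is an orbit of a group $G$ on strings indexed by a set $W\subseteq[N]$.

\paragraph{Push and pop.} Let $(p_\sigma)$ be a distribution on at most $N$ symbols. Order the pairs $(\sigma,M)$ by the value $M/p_\sigma$, breaking ties by $\sigma$. To \emph{push} $\sigma$ is to replace $M$ by the rank $M'$ of $(\sigma,M)$. This is a bijection onto the positive integers, and $M/p_\sigma-N\le M'\le M/p_\sigma$. To \emph{pop} is to apply its inverse. Both take polynomial time.

The \emph{height} of the stack starts at $\log M$, rises by $\log(1/p_\sigma)$ at a push, and falls by that amount at a pop. We perform $N^{O(1)}$ operations. So, as long as the height stays above $\ell^2$, it differs from the logarithm of the current stack by less than~$1$.

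\paragraph{Refine and coarsen.} Let $K\le G$ have index $d\le N$, with cosets $Kg_1,\dots,Kg_d$, and let $y$ be the canonical form of the current structure $S$. To \emph{refine} from $G$ to $K$, pop an index $i$ with the uniform distribution on $[d]$, and take $S'=Kg_iy$ as the new structure. Then push the position of $i$ in the set $D=\{j:Kg_jy=S'\}$, with the uniform distribution.

Since $S'$ determines $S$, $y$ and $D$, this is a bijection from pairs $(S,M)$ to pairs $(S',M')$. We call its inverse \emph{coarsening}. By invariance of the source, $|D|/d=\mu(S')/\mu(S)$. So both operations preserve the sum of the height and the information content of the current structure.

A normal subgroup $K$ of any index is reached through the chain $KG^{(i)}$, where $G^{(i)}$ fixes the first $i$ points. Successive indices in this chain are at most $N$. While refining along a chain from $G$ to $K$, the height stays within $\log|G:K|$ of its starting value. While coarsening, it never falls more than $\ell$ below its starting value, and it ends no lower than it began.

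\paragraph{Split.} Let $Z\subseteq W$ be $G$-invariant. Let $y$ be the canonical form of the restriction of $S$ to $W\setminus Z$, and let $Y$ be its stabilizer in $G$. The members of $S$ that extend $y$ form a single $Y$-orbit $S_Z$ on $Z$. The structure $S$ corresponds bijectively to the pair $(Gy,S_Z)$, and
\[
I(S)=I(Gy)+I(S_Z).
\]
To \emph{split off} $Z$ is to put $S_Z$ on the stack by a recursive call, for the group induced by $Y$ on $Z$, and to continue with $Gy$. The decoder works backwards, so it knows $y$ and $Y$ when it has to undo this call.

\subsection{The encoder}

We now define the procedure \enc, which puts the whole current structure on the stack. If $|W|=1$, it pushes the letter. If $G$ is intransitive, it splits off the orbits one at a time.

Let $G$ be transitive of degree $n\ge2$. Choose a system of $m\ge2$ blocks on which $G$ induces a primitive group $P$. In each of the following cases we name a number $\rho\ge2$ such that the groups in the recursive calls have orbits of size at most $n/\rho$. The \emph{debt} is the greatest fall of the height below its starting value, not counting what happens inside the recursive calls. In each case we show that it is $O(\tau\log\rho)$.

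\paragraph{Case 1: $\log|P|\le2\tau\log m$.} Refine to the kernel of the action on blocks, and split off the blocks one at a time. Here $\rho=m$, and the debt is at most $2\tau\log m$. This does not use primitivity.

\medskip
Suppose that Case 1 does not apply. Then $\tau<N$, so $\varepsilon\tau\ge10\ell$ and $\varepsilon>1/N$. By Lemma~\ref{lem:maroti}, $P$ is a Cameron group, and its action on $[r]\times[a]$ can be found in polynomial time~\cite{BLS,Kantor}. We have $a^r\le m$ and $2^{rs}\le m$. Hence $\log|P|\le(a+\ell)\log m$, which gives $a>2\tau-\ell$. It follows that
\[
2\tau rs<\log|P|\le2ra\log a\le2a\ell .
\]
As $s\le\ell\le\tau$, we also get $s^2\le a\log a$, and so $s\le a^{2/3}$.

\paragraph{Case 2: $rs\ge2$.} Refine to the pointwise stabilizer of $\tau$ elements in the first row of $[r]\times[a]$, one element at a time. Let $Z$ be the union of the blocks that contain at least one of these elements; note that $Z\ne W$. Split off $Z$. Then refine to the kernel of the action on the remaining blocks, and split them off one at a time.

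We claim that splitting off $Z$ pays for the second refinement. Let $Z$ consist of $z$ blocks. The multiset of letters in a block takes any given value with probability at most $1-\varepsilon$, as we see by conditioning on all positions but one. An orbit on $Z$ of a subgroup of $G$ allows at most $|P|$ sequences of such multisets. Therefore, for every input,
\begin{equation}\label{eq:pay}
I(S_Z)\ge\varepsilon z-\log|P|.
\end{equation}
Here $z\ge\tau m/a\ge\tau(a-1)/2$. So $\varepsilon z\ge4a\ell\ge2\log|P|$, and $I(S_Z)\ge\log|P|$ as claimed. The debt is thus at most $\tau\log(ra)\le2\tau\log a$. Every orbit in $Z$ lies in the blocks through one of the fixed elements, so we may take $\rho=a/s\ge a^{1/3}$.

\medskip
It remains to treat a giant $P$, where $m>2\tau$. By Lemma~\ref{lem:support}, the image in $P$ of the stabilizer of a point $w$, intersected with $\Alt(m)$, has an anchor $F(w)$. The anchor contains the block of $w$, and the map $w\mapsto F(w)$ commutes with $G$. If $|F(w)|\ge2$, the fibers of this map form a block system on which $G$ acts as a Cameron group with $s\ge2$. We then apply Case 1 or Case 2 to that system. If $|F(w)|=1$, Lemma~\ref{lem:giant} provides $W=B\times[m]$, $A$, $L$ and $G_0$.

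\paragraph{Case 3: $L$ is intransitive.} Let its orbits be $\Delta_1,\dots,\Delta_{m'}$. By Lemma~\ref{lem:giant}(i), the sets $\Delta_i\times[m]$ form a block system. If $m'\le2\tau$, apply Case 1 to it.

Otherwise consider the block system with blocks $\Delta_i\times\{j\}$. It is a grid with sides $a\le a'$, where $\{a,a'\}=\{m,m'\}$, and the group $P$ induced on it satisfies $\log|P|\le2a'\ell$. Proceed as in Case 2, fixing $\tau$ of the $a$ parallel lines and taking $Z$ to be their union. Now $z=\tau a'$, so \eqref{eq:pay} again gives $I(S_Z)\ge\log|P|$. The debt is at most $\tau\log a$, and $\rho=a$.

\medskip
Finally, let $L$ be transitive. All positions of $W$ have the same letter distribution, and some set of letters has probability $\eta\in[\varepsilon/4,1/2]$. Indeed, if one letter has probability at least $1/2$, take all the others; otherwise some set has probability in $[1/4,1/2]$. Recording only membership in this set cannot increase information content. Hence every orbit of a subgroup of $A$ on $\Sigma^B$ has information content at least $h(A)$. Since $\varepsilon>1/N$, Theorem~\ref{thm:index} gives
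\begin{equation}\label{eq:dich}
\log|A:L|\le C_3\tau\,h(A)
\end{equation}
for an absolute constant $C_3$.

\paragraph{Case 4: $\log|A:L|>C_3\tau\log m$.} For $j=m,\dots,1$, refine to the stabilizer of block $j$ and split this block off. Each refinement takes at most $\log m$ from the height. By \eqref{eq:dich}, each split returns at least $h(A)>\log m$. The debt is at most $\log m$, and $\rho=m$.

\paragraph{Case 5: $\log|A:L|\le C_3\tau\log m$.} Refine to $G_0$, and then coarsen to $L\wr\Sym(m)$, in which $G_0$ is normal. The source is invariant under this larger group. The current structure is now a multiset $S_m$ of $m$ orbits of $L$.

Remove the blocks one at a time as in Case 4, with one change. In the refinement for block $j$, add an entry of the shared table to the popped index, modulo $j$. The table consists of independent uniform residues modulo $N!$, and we use the entry indexed by the size and the least point of the block. The element removed from the multiset is then uniformly random, given everything that has happened so far.

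Let $S_j$ be the multiset that remains when $j$ blocks are left. Compare this with the experiment in which $m$ blocks are drawn from the source and the last $m-j$ are deleted, and write $\Pr$ for probabilities in that experiment. Given $S_m$, the multiset $S_j$ has the same law in both settings. By Bayes' rule, for every fixed $S_m$,
\[
\mathbb E\,2^{I(S_j)-I(S_m)}=\sum_{S_j}\Pr(S_j\mid S_m)\frac{\Pr(S_m)}{\Pr(S_j)}=\sum_{S_j}\Pr(S_m\mid S_j)\le1 .
\]
The inequality holds because $\Pr(S_m\mid S_j)$ is the probability that $m-j$ independent blocks form the multiset $S_m-S_j$, and these events are disjoint for different $S_j$. By Markov's inequality,
\begin{equation}\label{eq:good}
I(S_j)\le I(S_m)+3\ell\qquad\text{for all }1\le j\le m,
\end{equation}
except with probability $mN^{-3}$. When \eqref{eq:good} holds, the debt is at most $C_3\tau\log m+4\ell$. Here $\rho=m$.

\subsection{Performance}

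\begin{lemma}\label{lem:perf}
There is an integer $R=O(\tau\ell)$ with the following properties. For every table, \enc{} is a bijection $(S,M)\mapsto M'$ onto the positive integers, and it and its inverse take polynomial time given canonical forms. For every $S$ and every $M\ge2^R$,
\[
M'\le2^{I(S)+1}M
\]
with probability at least $1-2N^{-2}$ over the table.
\end{lemma}

\begin{proof}
The steps of a call depend only on its group, and each step is a bijection, by induction on $|W|$. The domains of the recursive calls made by one call partition its domain into proper subsets. So there are fewer than $2N$ calls, and any two domains are disjoint or strictly nested. In particular, no entry of the table is used twice. Each call performs $N^{O(1)}$ operations of its own.

Given the past, a call in Case 5 that makes $m$ recursive calls violates \eqref{eq:good} with probability at most $mN^{-3}$. Hence, with probability at least $1-2N^{-2}$, there is no violation at all.

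On that event, a call whose group has orbits of size at most $n$ never lets the height fall more than $C_4\tau\log n$ below its starting value, where $C_4$ is absolute. This follows by induction on $|W|$. For an intransitive group, each split only raises the height for the next one. For a transitive group, the fall is at most $C_4\tau\log\rho+C_4\tau\log(n/\rho)$.

Take $R=\lceil C_4\tau\ell+\ell^2\rceil+1$. The height then stays above $\ell^2$, and it ends at $\log M+I(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Share $N^2$ independent tables. The encoder runs \enc{} with $M=2^R$ and takes the first table for which $M'\le2^{I(S)+R+1}$. It sends the number of that table and the integer $M'$, both in a self-delimiting code. This takes $I(S)+R+O(\log N)$ bits, and $R=O(\varepsilon^{-1}\log^2N)$. If all tables fail, it sends a flag followed by the canonical form of $x$. The decoder inverts \enc{} and returns the canonical form of $S$. This proves (i).

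There are at most $N^N$ structures, and for each of them all tables fail with probability at most $2^{-N^2}$. This proves (ii).

Part (iii) follows from Lemma~\ref{lem:perf} and Theorem~\ref{thm:cf}. If $G$ is solvable, then Cases 2--5 never occur, and every group that arises is solvable.
\end{proof}

\section{Other Trade-offs between Time and Redundancy}

The same procedure gives two further codes, one shorter and one faster.

\subsection{Smaller redundancy}

\begin{theorem}
Let $G$ and $\mu$ be as in Theorem~\ref{thm:main}, and let the encoder and decoder share an unlimited random string. There is a prefix code for structures such that, for every $S$, the expected length over the random string is at most
\[
I(S)+2\log(I(S)+2)+O(1),
\]
and the expected time is $\exp\big(O(\varepsilon^{-1}\log^2N)+(\log N)^{O(1)}\big)$. Averaged also over the source, the length is at most $\HS+2\log(\HS+2)+O(1)$.
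\end{theorem}

\begin{proof}
We make independent trials. Each uses a table and a random affine map $\phi$ over $\mathbb F_2$ from integers with $N^{O(1)}$ bits to $\{0,\dots,2^R-1\}$. The values of $\phi$ are uniform and pairwise independent.

In a trial, run \enc{} for every $M\in[2^R,2^{R+1})$. Call an output $M'$ good if $M'\le2^{I(S)+R+2}$. The outputs are distinct. By Lemma~\ref{lem:perf} and Markov's inequality, at least $2^{R-1}$ of them are good with probability at least $1/2$. Condition on such a table.

Write each good output as $u2^R+v$ with $0\le v<2^R$, and count those with $\phi(u)=v$. These events are pairwise independent for different $u$ and disjoint for equal $u$. So the count has mean $\nu\ge1/2$ and variance at most $\nu$, and it is positive with probability at least $\nu/(1+\nu)\ge1/3$.

At the first successful trial, send the number of the trial and the least such $u$, in a self-delimiting code. We have $u\le2^{I(S)+2}$, and the expected number of trials is at most $6$. The decoder computes $M'=u2^R+\phi(u)$ and inverts \enc. The last assertion follows from Jensen's inequality.
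\end{proof}

\subsection{Polynomial time}

As with \textsc{Szip}, we now let the codeword depend on the string and not only on its structure.

\begin{theorem}
There is an absolute constant $\gamma>0$ such that the following holds. Let $G$ and $\mu$ be as in Theorem~\ref{thm:main}. There is a prefix code, using a shared random table of polynomial size, whose encoder and decoder run in time $N^{O(1)}$ without an oracle and always recover a member of $Gx$. With probability at least $1-2^{-N}$ over the table, every $x$ has a codeword of length at most
\[
I_G(x)+O\big(N2^{-(\log N)^\gamma}+\varepsilon^{-1}\log^2N\big).
\]
\end{theorem}

\begin{proof}
Choose $\gamma$ so that Theorem~\ref{thm:cf} takes time $N^{O(1)}$ on at most $n_1=2^{(\log N)^{2\gamma}}$ positions. Call a group \emph{easy} if it has degree at most $n_1$, or if it lies between $\Gamma=L\wr\Sym(m)$ and its commutator subgroup, for a given $L$ of degree at most $n_1$.

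Canonical forms and stabilizers for an easy group $F$ of the second kind take polynomial time. Indeed, take canonical forms of the blocks and sort them. This gives a canonical form $y=gx$ under $\Gamma$, together with its stabilizer $Y$. Since $F$ is normal in $\Gamma$, the set $\{u\in\Gamma:uy\in Fx\}$ is the coset $g^{-1}FY$. Its lexicographically least element $u$ gives a canonical form $uy$ under $F$. The elements of $F$ taking $x$ to $uy$ form $F\cap uYg$, which can be computed in polynomial time because $Y$ normalizes $F$~\cite{Luks93}.

Consequently, a structure under an easy group can be put on the stack in polynomial time. For the second kind we use Case 5 from the coarsening onward; that part did not require $L$ to be transitive.

We now reduce $G$ to easy groups, discarding a little symmetry on the way. Maintain a subgroup $G'$, initially $G$. Let $\mathcal O$ be the $G'$-orbit of the least unprocessed position, and let $n=|\mathcal O|$. If $n>n_1$, choose a primitive action on $m\ge2$ blocks of size $b$ in $\mathcal O$, and do one of the following.
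\begin{itemize}
\item If $b\ge n_1^{1/3}$ or the action is not a giant, replace $G'$ by the kernel of the action, and choose $\mathcal O$ again.
\item Otherwise $b<m-1$. A point stabilizer has index $b$ in the stabilizer of its block, so it induces at least $\Alt(m-1)$ on the other blocks. Apply Lemma~\ref{lem:giant}, and replace $G'$ by the preimage of $G_0$. The index is at most $b!$.
\end{itemize}
When $n\le n_1$, or after the second alternative, $G'$ induces an easy group on $\mathcal O$. Record the structure on $\mathcal O$ under this group. Move $x$ by an element of $G'$ so that its restriction to $\mathcal O$ is canonical, replace $G'$ by the stabilizer of that restriction, and mark $\mathcal O$ as processed.

In both alternatives the logarithm of the index is $O(n\ell n_1^{-1/3})$, by Lemma~\ref{lem:maroti} or by the trivial bounds $m!$ and $b!$. A position takes part in at most $\ell+1$ of these steps, since the first alternative at least halves its orbit. So the logarithms of the indices sum to
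\[
\Lambda=O(N\ell^2n_1^{-1/3})=O\big(N2^{-(\log N)^\gamma}\big).
\]
The final group fixes the final string, and so has index at least $|Gx|$ in $G$. This index is $2^\Lambda$ times the product of the sizes of the recorded orbits. Hence the recorded structures have total information content at most $I_G(x)+\Lambda$.

Put these structures on one stack in reverse order, and choose the table as in the proof of Theorem~\ref{thm:main}. Their domains are disjoint, so the proof of Lemma~\ref{lem:perf} applies unchanged. The decoder recovers them in the original order and computes each group $G'$ from those already recovered.
\end{proof}

\section{Conclusion}

We showed that, with shared randomness, a single structure from an invariant $\varepsilon$-spread memoryless source can be compressed to within $O(\varepsilon^{-1}\log^2N)$ bits of its information content under any permutation group, at the computational cost of canonical forms. Unlabeled graphs~\cite{CS} and partitioned unlabeled graphs~\cite{Han} are two instances.

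Two questions remain open. The factor $\varepsilon^{-1}$ makes our bound uninformative for very sparse sources, such as random graphs of bounded average degree, and we do not know whether it can be removed. We also do not know whether the shared table, which Theorem~\ref{thm:main} uses only in Case 5, can be replaced by an explicit one.

\begin{thebibliography}{99}
\small
\bibitem{Babai16} L.~Babai. Graph isomorphism in quasipolynomial time. In \emph{Proc.\ STOC}, 2016. Full version arXiv:1512.03547v2.
\bibitem{Babai19} L.~Babai. Canonical form for graphs in quasipolynomial time: preliminary report. In \emph{Proc.\ STOC}, 2019.
\bibitem{BL} L.~Babai and E.~M. Luks. Canonical labeling of graphs. In \emph{Proc.\ STOC}, 1983.
\bibitem{BLS} L.~Babai, E.~M. Luks, and \'A.~Seress. Permutation groups in NC. In \emph{Proc.\ STOC}, 1987.
\bibitem{BP} L.~Babai and L.~Pyber. Permutation groups without exponentially many orbits on the power set. \emph{J. Combin. Theory Ser. A}, 66, 1994.
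\bibitem{CS} Y.~Choi and W.~Szpankowski. Compression of graphical structures: fundamental limits, algorithms, and experiments. \emph{IEEE Trans. Inform. Theory}, 58, 2012.
\bibitem{DM} J.~D. Dixon and B.~Mortimer. \emph{Permutation Groups}. Springer, 1996.
\bibitem{Dubois} Y.~Dubois, B.~Bloem-Reddy, K.~Ullrich, and C.~J. Maddison. Lossy compression for lossless prediction. arXiv:2106.10800, 2021.
\bibitem{Duda} J.~Duda. Asymmetric numeral systems. arXiv:0902.0271, 2009.
\bibitem{FH} B.~J. Frey and G.~E. Hinton. Efficient stochastic source coding and an application to a Bayesian network source model. \emph{Comput. J.}, 40, 1997.
\bibitem{Han} J.~Han, T.~Guo, Q.~Zhou, W.~Han, B.~Bai, and G.~Zhang. Structural entropy of the stochastic block models. arXiv:2111.12871, 2021.
\bibitem{Kantor} W.~M. Kantor. Sylow's theorem in polynomial time. \emph{J. Comput. System Sci.}, 30, 1985.
\bibitem{KLPS} I.~Kontoyiannis, Y.~H. Lim, K.~Papakonstantinopoulou, and W.~Szpankowski. Compression and symmetry of small-world graphs and structures. arXiv:2007.15981, 2020.
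\bibitem{Kunze1} J.~Kunze, D.~Severo, G.~Zani, J.-W. van de Meent, and J.~Townsend. Entropy coding of unordered data structures. arXiv:2408.08837, 2024.
\bibitem{Kunze2} J.~Kunze, D.~Severo, J.-W. van de Meent, and J.~Townsend. Practical shuffle coding. In \emph{Proc.\ NeurIPS}, 2024.
\bibitem{LMS} T.~{\L}uczak, A.~Magner, and W.~Szpankowski. Asymmetry and structural information in preferential attachment graphs. \emph{Random Structures Algorithms}, 55, 2019.
\bibitem{Luks82} E.~M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. \emph{J. Comput. System Sci.}, 25, 1982.
\bibitem{Luks93} E.~M. Luks. Permutation groups and polynomial-time computation. In \emph{Groups and Computation}, DIMACS Series 11. AMS, 1993.
\bibitem{Maroti} A.~Mar\'oti. On the orders of primitive groups. \emph{J. Algebra}, 258, 2002.
\bibitem{Naor} M.~Naor. Succinct representation of general unlabeled graphs. \emph{Discrete Appl. Math.}, 28, 1990.
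\bibitem{Severo} D.~Severo, J.~Townsend, A.~Khisti, A.~Makhzani, and K.~Ullrich. Compressing multisets with large alphabets. \emph{IEEE J. Sel. Areas Inform. Theory}, 3, 2022.
\bibitem{Shannon} C.~E. Shannon. A mathematical theory of communication. \emph{Bell System Tech. J.}, 27, 1948.
\bibitem{Stein} C.~Steinruecken. Compressing combinatorial objects. arXiv:1601.03689, 2016.
\bibitem{Tracey} G.~M. Tracey. Minimal generation of transitive permutation groups. \emph{J. Algebra}, 509, 2018.
\bibitem{TVZ} L.~Trevisan, S.~Vadhan, and D.~Zuckerman. Compression of samplable sources. \emph{Comput. Complexity}, 14, 2005.
\bibitem{Turan} G.~Tur\'an. On the succinct representation of graphs. \emph{Discrete Appl. Math.}, 8, 1984.
\end{thebibliography}

\end{document}
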